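\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{How Many Representations Must Be Fused?\\ Sharp Limits of Aggregated Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aggregated representation learning fits prediction heads on subsets of $M$ representations and takes a weighted sum of their predictions. Existing theory shows that estimated weights compete with the best weights for a given pool. It leaves open how good the best weights are, and which of the $2^M-1$ subsets are needed. This paper gives the worst-case answer for least squares and ridge heads. Let $\kappa$ bound the condition number of the joint design after each representation is rescaled. We construct signed weights with which the heads on at most $k$ representations reproduce the head on all $M$ up to relative error $O(r^k)$. Neither the constant nor the rate $r=r(\kappa)<1$ depends on $M$ or on the dimensions. We give $r$ in closed form and prove that it is optimal, even for oracle weights and nonlinear aggregation. For large $\kappa$ there is an all-or-nothing transition at $\log k=(\pi/2)\sqrt\kappa\arccos\sqrt{k/M}$. Above it, fixed weights recover all of the signal. Below it, there are tasks on which every aggregation rule recovers a vanishing fraction. Negative weights are essential: without them, no fixed $k$ improves on $k=1$ in the worst case.
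\end{abstract}

\textit{Running title}: Limits of aggregated representation learning

\section{Introduction}

Several pretrained representations of the same input can be combined in two ways. Early fusion concatenates them and trains one head. Late fusion trains a head on each and combines the predictions, as in stacking \citep{breiman} and model averaging \citep{hansen}. The PEARL method of \citet{pearl} connects the two. It trains heads on subsets of the $M$ representations and chooses simplex weights by cross-validation. Its main theorem says that these weights are asymptotically as good as the best simplex weights for the pool. The pool of all subsets grows exponentially, a difficulty that the authors point out, and the theorem does not say what a smaller pool loses.

The same gap runs through the model averaging literature. Much is known about the cost of estimating weights; see \citet{wan} and \citet{peng25,peng26} for recent results. Much less is known about the quality of the oracle, although approximating a large regression by a combination of small ones is the purpose of the methods of \citet{ando} and \citet{linton}. \citet{elliott} show that averaging all regressions of a given size acts as shrinkage. \citet{lejeune} match the risk of optimal ridge regression by averaging, for isotropic Gaussian features and subsets of proportional size. For general designs, ridge regression is an average of subset regressions with determinantal weights \citep{leamer,mutny}, but that average uses subsets of all sizes. To our knowledge, no earlier result shows that subsets of bounded size can reach any prescribed accuracy for general correlated designs, or determines how large they must be.

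This paper determines the required size. Call a linear combination of heads, each fitted on at most $k$ representations, a \emph{stack of order $k$}. We measure its distance from the full fusion head under a bound $\kappa$ on the condition number of the design.

We obtain three main results. First, the order needed for a given accuracy does not grow with the number or the dimensions of the representations. The worst-case error of the best stack is $r^k$ up to polynomial factors in $k$, where $r=r(\kappa)$ is the explicit product \eqref{eq:r}. Weights that depend only on $k$, $M$ and $\kappa$ attain this rate. Second, the required order is exponential in $\sqrt\kappa$, with a sharp threshold. For example, once $\kappa$ is much larger than $\log^2M$, all heads on up to $99\%$ of the representations can together be asymptotically useless. Third, with nonnegative weights the worst-case error is $(\kappa^2-1)/(\kappa^2+1)$ for every fixed $k$, and with simplex weights it is one.

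The proofs study the average head when each representation is included independently with probability $t$. We show that this average stays bounded, uniformly in $M$, for complex $t$ inside an ellipse with foci $0$ and $1$. Randomly rotated designs show that the ellipse is exactly the right domain. Several ingredients come from other areas. The question resembles approximate inclusion--exclusion \citep{linial}, where order about $\sqrt M$ is needed. \citet{duerinckx} proved analyticity in a Bernoulli parameter for homogenized conductivities, and the expansion \eqref{eq:cayley} is familiar in the theory of composites \citep{milton}. Continuation from a few Taylor coefficients is the idea of the interpolation method of \citet{barvinok}, and \citet{trefethen20} quantifies the cost of continuation along a thin domain. Complex random variables with prescribed moments were used by \citet{ortega}. Our duality step is Smolyak's lemma from optimal recovery \citep{micchelli}.

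Section~\ref{sec:method} defines the heads and the weights. Section~\ref{sec:theory} states the results, Section~\ref{sec:num} evaluates the rate, and Section~\ref{sec:summary} concludes. Appendix~\ref{app} contains the proofs.

\section{Method}\label{sec:method}

\subsection{Representations and Candidate Heads}

Let $z_{(1)},\dots,z_{(M)}$ be fixed vector representations of an input, let $z$ be their concatenation, and let $y$ be a real response. The coordinates of $z_{(m)}$ form the $m$-th \emph{block}. For $S\subseteq[M]=\{1,\dots,M\}$, the head on $S$ predicts $\beta_S^Tz$, where
\begin{equation}\label{eq:head}
\beta_S=\arg\min\{\theta^TG\theta-2b^T\theta:\ \theta\text{ vanishes outside the blocks in }S\}.
\end{equation}
Here $G$ is positive definite, and we call it, with its blocks, the \emph{design}. Population heads correspond to $G=\E(zz^T)$ and $b=\E(zy)$. Heads trained on $n$ observations with ridge penalty $\lambda\ge0$ correspond to
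\begin{equation}\label{eq:sample}
G=n^{-1}\textstyle\sum_{i=1}^nz_iz_i^T+\lambda I,\qquad b=n^{-1}\sum_{i=1}^nz_iy_i .
\end{equation}
Write $\beta=\beta_{[M]}=G^{-1}b$ for the full fusion head and $\|\theta\|_G^2=\theta^TG\theta$.

\subsection{Downstream Aggregation}

A stack of order $k$ is $\beta(\mathbf w)=\sum_{1\le|S|\le k}w_S\beta_S$ with real weights. Its \emph{relative error} is
\[
\|\beta(\mathbf w)-\beta\|_G\,/\,\|\beta\|_G .
\]
For population heads, full fusion lowers the squared error risk of the zero predictor by $\|\beta\|_G^2$. The squared relative error is the fraction of this gain that the stack loses.

\subsection{Weight Choice}

Fix a number $\kappa>1$, whose meaning is given in Assumption~\ref{as:cond}, and put
\[
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell=\log\frac1q,\qquad
\cE_\ell=\{t\in\mathbb C:\ |t|+|1-t|<\cosh\ell\}.
\]
Note that $\cosh\ell=(\kappa+1)/(\kappa-1)$. By Lemma~\ref{lem:map}, the formula
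\[
\varphi\big(\sin^2(\zeta/2)\big)=\prod_{n\in\mathbb Z}\tanh^2\frac{\pi(\zeta-2\pi n)}{4\ell},\qquad|\im\zeta|<\ell,
\]
defines a conformal map $\varphi$ from the ellipse $\cE_\ell$ onto the unit disc. It sends $0$ to $0$ and $1$ to
\begin{equation}\label{eq:r}
r=\prod_{n\ge1}\tanh^4\frac{(2n-1)\pi^2}{4\ell}\in(0,1).
\end{equation}
Let $\psi$ be the inverse of $\varphi$. Its Taylor coefficients are real. We give each subset of size $j$ the weight
\begin{equation}\label{eq:weights}
a_j=\sum_{n=0}^kr^n\,[\omega^n]\big\{\psi(\omega)^j(1-\psi(\omega))^{M-j}\big\},
\end{equation}
where $[\omega^n]$ extracts the $n$-th Taylor coefficient. Since $\psi(0)=0$, we have $a_j=0$ for $j>k$.

The idea behind \eqref{eq:weights} is as follows. The polynomial $\sum_St^{|S|}(1-t)^{M-|S|}\beta_S$ equals $\beta$ at $t=1$, and its Taylor coefficients up to order $k$ at $t=0$ involve only subsets of size at most $k$. We substitute $t=\psi(\omega)$, truncate at order $k$, and evaluate at the point $\omega=r$ that corresponds to $t=1$.

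\section{Theoretical Results}\label{sec:theory}

The four theorems below use one condition.

\begin{assumption}\label{as:cond}
There is a positive definite block diagonal matrix $D$ with $D\preceq G\preceq\kappa D$.
\end{assumption}

Assumption~\ref{as:cond} limits collinearity between representations. Collinearity within a representation is unrestricted, and $D$ need not be known. The task $b$ is arbitrary. For ridge heads one may take $\kappa=\|G\|/\lambda$.

Let $\Delta(k,M,\kappa)$ be the worst-case error of the oracle stack:
\[
\Delta(k,M,\kappa)=\sup_{G,\ b\ne0}\ \min_{\mathbf w}\ \frac{\|\beta(\mathbf w)-\beta\|_G}{\|\beta\|_G}\ \le1 .
\]
The supremum is over designs with $M$ blocks of any finite dimensions that satisfy Assumption~\ref{as:cond}. The weights may depend on both $G$ and $b$.

Lower bounds on $\Delta$ also apply to nonlinear methods. Any pair $(G,b)$ is realized by $z\sim N(0,G)$ and $y=\beta^Tz$ plus independent centered noise. Then $\beta_S^Tz$ is the conditional mean of $y$ given the representations in $S$, so no nonlinear head is better. The conditional mean of $y$ given all the predictions $\{\beta_S^Tz:|S|\le k\}$ is linear in them, so no nonlinear aggregation of these heads is better either.

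\subsection{The Optimal Rate}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:cond}, for all $M$, $k\ge1$ and $b$, the weights \eqref{eq:weights} satisfy
\[
\Big\|\sum_{1\le|S|\le k}a_{|S|}\beta_S-\beta\Big\|_G\le\varepsilon_k\|\beta\|_G,
\qquad \varepsilon_k=\frac{\sqrt\kappa}{2q}\cdot\frac{r^{k+1}}{1-r}.
\]
Moreover, every convex combination of all $2^M-1$ heads is within $\varepsilon_k\|\beta\|_G$ of a stack of order $k$.
\end{theorem}

For fixed $\kappa$ and fixed accuracy, polynomially many small heads therefore reproduce the whole exponential pool. The theorem is deterministic and applies directly to the trained heads \eqref{eq:sample}. Its proof also holds when the blocks are Hilbert spaces, which covers additive heads and kernel ridge heads with summed kernels.

\begin{theorem}\label{thm:lower}
For every $\kappa>1$ there is $c(\kappa)>0$ such that, for all $k\ge1$,
\[
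c(\kappa)\,k^{-7}r^k\le\sup_M\Delta(k,M,\kappa)\le\varepsilon_k .
\]
For each $k$, $M$ and $\kappa$, there are also weights depending only on $|S|$ whose relative error is at most $\Delta(k,M,\kappa)$ for every admissible design and every task.
\end{theorem}

Thus $r$ is the exact exponential rate. The second statement says that adapting the weights to the task brings no gain in the worst case.

\subsection{A Sharp Threshold}

As $\kappa\to\infty$ we have $\ell=2\kappa^{-1/2}(1+O(1/\kappa))$, so \eqref{eq:r} gives
\begin{equation}\label{eq:asym}
1-r\sim8\exp(-\pi^2\sqrt\kappa/4).
\end{equation}
This exponential dependence does not concern high accuracy alone. Until the order passes a threshold, the oracle stack may recover almost nothing.

\begin{theorem}\label{thm:threshold}
Let $\kappa\to\infty$, $k/M\to\tau\in[0,1)$ and $(\log k)/\sqrt\kappa\to\gamma\in[0,\infty]$. Then
\[
\Delta(k,M,\kappa)\to
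\begin{cases}
1&\text{if }\gamma<\frac\pi2\arccos\sqrt\tau,\\[2pt]
0&\text{if }\gamma>\frac\pi2\arccos\sqrt\tau.
\end{cases}
\]
\end{theorem}

When the order is a fixed fraction $\tau\in(0,1)$ of $M$, the critical condition number is therefore $\{2\log M/(\pi\arccos\sqrt\tau)\}^2$.

The difficulty comes from fitting each head once, to the original response. Suppose that single-representation heads may be refitted to residuals. Their sum acts as an operator with spectrum in $[1/\kappa,\kappa]$ (Appendix~\ref{app:sign}), so Chebyshev iteration reaches error $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ rounds. Polynomially many rounds of refitting thus achieve what one round achieves only at an order exponential in $\sqrt\kappa$.

\subsection{Weight Constraints}

Define $\Delta^+$ and $\Delta^{\mathrm{simplex}}$ like $\Delta$, with the weights restricted to be nonnegative and to lie in the simplex, respectively.

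\begin{theorem}\label{thm:sign}
For all $k\ge1$ and $\kappa>1$,
\[
\sup_M\Delta^+(k,M,\kappa)=\frac{\kappa^2-1}{\kappa^2+1},\qquad
\Delta^{\mathrm{simplex}}(k,M,\kappa)\ge1-\frac kM .
\]
\end{theorem}

Dropping the requirement that the weights sum to one, as \citet{breiman} and \citet{ando} do, gives an error below one uniformly in $M$. Any further worst-case gain from fusions of bounded order requires negative weights.

\subsection{Asymptotic Optimality}

Theorem~\ref{thm:upper} lets a small pool compete with the oracle of the full PEARL pool. Train the heads \eqref{eq:sample} on one part of the labeled data and condition on that part. Let $R$ denote squared error risk, and let $R^*$ be the smallest risk of a convex combination of all $2^M-1$ trained heads. On $n'$ further independent observations, regress $y$ on the predictions of the heads with $|S|\le k$, using the leverage-corrected least squares predictor $\widehat f$ of \citet{forster}.

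\begin{corollary}\label{cor}
Suppose that $|y|\le B$, that the matrix $G$ in \eqref{eq:sample} satisfies Assumption~\ref{as:cond}, and that $\E(zz^T)\preceq AG$ for a constant $A$. Then, for an absolute constant $C_0$,
\[
\E R(\widehat f)\le\big(\sqrt{R^*}+B\sqrt A\,\varepsilon_k\big)^2+C_0B^2M^k/n'.
\]
In particular, $\limsup\E R(\widehat f)/R^*\le1$ if $\kappa$, $A$ and $B$ are fixed, $R^*$ is bounded away from zero, $k\to\infty$ and $M^k/n'\to0$.
\end{corollary}

The order $k$ may grow arbitrarily slowly. The two matrix conditions hold for every training sample when $\|z\|\le1$ and $\lambda>0$, with $\kappa=1+1/\lambda$ and $A=1/\lambda$.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the formulas above; it does not report experiments. The third row is the asymptotic increase in order needed to divide the worst-case error by ten. Low-order stacking is effective for weakly dependent representations, and its guarantee deteriorates quickly as they become collinear.

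\begin{table}[ht]
\centering
\caption{Worst-case behavior of stacks as a function of $\kappa$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\kappa$&1.5&2&4&9&25\\
\midrule
Error with nonnegative weights, any fixed order&0.385&0.600&0.882&0.976&0.997\\
Rate $r$ with signed weights&0.388&0.613&0.914&0.9935&0.99996\\
$\log10/\log(1/r)$&2.4&4.7&26&356&$5.6\times10^4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Summary}\label{sec:summary}

We have determined how well predictions from small groups of representations can replace full fusion in the worst case. The required group size is independent of the number of representations, logarithmic in the inverse accuracy, and exponential in $\sqrt\kappa$. Both the exponential rate and the threshold are exact.

The results concern squared loss, and the positive results concern heads that are linear in fixed features. The weights \eqref{eq:weights} can be of order $M^{k-j}$, so the heads must be computed to matching numerical precision. The designs in the lower bounds have very high dimension. Better rates for blocks of moderate dimension, and extensions to losses such as cross-entropy, remain open.

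\appendix
\section{Proofs}\label{app}

All designs below satisfy Assumption~\ref{as:cond}. Let $G_S^{-1}$ be the inverse of the principal submatrix on $S$, padded with zeros. Then $\Pi_S=G^{1/2}G_S^{-1}G^{1/2}$ is an orthogonal projection, $\Pi_\emptyset=0$ and $\Pi_{[M]}=I$. With $v=G^{1/2}\beta$ we have $G^{1/2}\beta_S=\Pi_Sv$. Hence $\Delta$ is the supremum, over designs and $\|v\|\le1$, of the distance from $v$ to the span of $\{\Pi_Sv:|S|\le k\}$. Define
\[
H(t)=\sum_{S\subseteq[M]}t^{|S|}(1-t)^{M-|S|}\Pi_S,\qquad
\bar\Pi_j=\binom Mj^{-1}\sum_{|S|=j}\Pi_S .
\]
For real vectors with $\|v\|,\|v'\|\le1$, call $h(t)=\langle v',H(t)v\rangle$ a \emph{curve} of the design, and call the sequence $d_j=\langle v',\bar\Pi_jv\rangle$, $0\le j\le M$, a \emph{profile}.

The \emph{direct sum} of designs with $M$ blocks has as its $m$-th block the direct sum of their $m$-th blocks. It satisfies Assumption~\ref{as:cond}, and its $\Pi_S$ is the direct sum of theirs.

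\subsection{Two Analytic Lemmas}

For $\ell>0$, $0\le s<\pi$ and $t=\sin^2(\zeta/2)$ with $|\im\zeta|<\ell$, put
\[
\Phi_{\ell,s}(t)=\prod_{n\in\mathbb Z}\Big\{\tanh\frac{\pi(\zeta-s-2\pi n)}{4\ell}\,\tanh\frac{\pi(\zeta+s-2\pi n)}{4\ell}\Big\}.
\]
Thus $\varphi=\Phi_{\ell,0}$.

\begin{lemma}\label{lem:map}
The function $\Phi_{\ell,s}$ maps $\cE_\ell$ conformally onto the unit disc and vanishes at $\sin^2(s/2)$. If $\ell\le1$ and $s<\re\zeta\le\pi$, then
\[
|1-\Phi_{\ell,s}(t)|\le9\exp\{-\pi(\re\zeta-s)/(2\ell)\}.
\]
\end{lemma}

\begin{proof}
Since $|t|+|1-t|=\cosh(\im\zeta)$, the strip maps onto $\cE_\ell$. The product converges uniformly on compact subsets of the closed strip, and it is even and $2\pi$-periodic in $\zeta$. It is therefore a holomorphic function of $t$, continuous up to the boundary. It has modulus one on the boundary, because $|\tanh u|=1$ when $\im u=\pm\pi/4$. As a function of $t$ it has exactly one zero, which is simple. The argument principle gives the first claim.

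If $\re u>0$ and $|\im u|\le\pi/4$, then $|1-\tanh u|=2|e^{-2u}|/|1+e^{-2u}|\le2e^{-2\re u}$. In each pair of factors the two arguments have real parts of the same sign, so we may take both to be positive. The numbers $|\re\zeta\pm s-2\pi n|$ form four progressions with step $2\pi$, each starting at or above $\re\zeta-s$. Now use $|1-\prod x_i|\le\sum|1-x_i|$ for $|x_i|\le1$, and $8/(1-e^{-\pi^2/\ell})\le9$.
\end{proof}

\begin{lemma}\label{lem:H}
(a) If $0<\ell'<\ell$, then $\|H(t)\|\le1+e^{\ell'}/(1-e^{\ell'-\ell})$ on $\cE_{\ell'}$.

(b) The Taylor coefficients in $H(\psi(\omega))=\sum_nH_n\omega^n$ satisfy $\|H_n\|\le\sqrt\kappa/(2q)$ for $n\ge1$.
\end{lemma}

\begin{proof}
Replacing $G$ by $\kappa^{-1/2}D^{-1/2}GD^{-1/2}$ conjugates all the $\Pi_S$ by one orthogonal matrix. So assume that the spectrum of $G$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $C=(G-I)(G+I)^{-1}$ has norm at most $q$.

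Let $Z_S$ equal $I$ on the blocks in $S$ and $-I$ on the others. The residual $b-G\beta_S$ vanishes on $S$, while $\beta_S$ vanishes off $S$. Their sum $u$ therefore satisfies $\beta_S=(I+Z_S)u/2$ and $b-G\beta_S=(I-Z_S)u/2$. This gives $b=\frac12(I+G)(I+CZ_S)u$, and so
\[
G_S^{-1}=(I+Z_S)(I+CZ_S)^{-1}(I+G)^{-1}.
\]
Use $(I+Z)(I+CZ)^{-1}=I+(I-C)Z(I+CZ)^{-1}$ and $(I+G)^{-1}=(I-C)/2$, and put $F=G^{1/2}(I-C)=(I-C^2)^{1/2}$. We obtain
\begin{equation}\label{eq:cayley}
\Pi_S=\tfrac12(I+C)+\tfrac12FZ_S(I+CZ_S)^{-1}F .
\end{equation}
Hence $H(t)=\frac12(I+C)+\frac12FQ(t)F$, where $Q(t)=\sum_St^{|S|}(1-t)^{M-|S|}Z_S(I+CZ_S)^{-1}$.

We now write $Q(t)$ as an expectation for complex $t$. Let $t\in\cE_{\ell'}$ and $x=2t-1$, so that $(\re x/\cosh\ell')^2+(\im x/\sinh\ell')^2<1$. For $\nu=e^{-\ell'+i\theta}$,
\[
\re\frac{1+2x\nu+\nu^2}{1-\nu^2}
=\frac{1-|\nu|^4}{|1-\nu^2|^2}\Big(1+\frac{\re x}{\cosh\ell'}\cos\theta-\frac{\im x}{\sinh\ell'}\sin\theta\Big)\ge0 .
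\]
The left side equals $1+2\re\sum_{n\ge1}m_n\nu^n$, where $m_n=1$ for even $n$ and $m_n=x$ for odd $n$. It is thus a probability density with respect to $d\theta/2\pi$. Under this density, $\xi=1/\nu$ has modulus $e^{\ell'}$ and moments $\E\xi^n=m_n$. For $t\in[0,1]$, these are the moments of a sign that equals $1$ with probability $t$.

Let $Z$ multiply the $M$ blocks by independent copies of $\xi$. Each $\E\{Z(CZ)^n\}$ is a polynomial in $t$ of norm at most $e^{\ell'}e^{n(\ell'-\ell)}$ on $\cE_{\ell'}$. So $\E\{Z(I+CZ)^{-1}\}$ is holomorphic there, and it agrees with $Q(t)$ on $[0,1]$. By the identity theorem,
\[
Q(t)=\E\{Z(I+CZ)^{-1}\},\qquad t\in\cE_{\ell'} .
\]
Summing the geometric series gives (a).

For (b), define the unitary matrix $U$ and the function $K$ by
\[
U=\begin{pmatrix}C/q&(I-C^2/q^2)^{1/2}\\(I-C^2/q^2)^{1/2}&-C/q\end{pmatrix},\qquad K(t)=I-2qU\{Q(t)\oplus0\}.
\]
The matrix $Y=qU(Z\oplus0)$ has norm below one, and $K(t)=\E\{(I-Y)(I+Y)^{-1}\}$. Hence $\re K=(K+K^*)/2$ is positive semidefinite on $\cE_{\ell'}$, and so on all of $\cE_\ell$. Also $Q(0)=-(I-C)^{-1}$, so $\|K(0)\|\le1+2q/(1-q)=\sqrt\kappa$. For $n\ge1$ and $0<\rho<1$, the Taylor coefficients of $K\circ\psi$ satisfy
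\[
\rho^nK_n=\frac1\pi\int_0^{2\pi}e^{-in\theta}\re K(\psi(\rho e^{i\theta}))\,d\theta .
\]
The Cauchy--Schwarz inequality for positive forms and the mean value property give $\rho^n\|K_n\|\le2\|\re K(0)\|\le2\sqrt\kappa$. Let $\rho\to1$. Since $\|F\|\le1$, we have $\|H_n\|\le\|K_n\|/(4q)$, which proves (b).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

We have $\sum_{n\ge0}H_nr^n=H(1)=I$, while $\sum_{n\le k}H_nr^n=\sum_Sa_{|S|}\Pi_S$ by \eqref{eq:weights}. By Lemma~\ref{lem:H}(b), the difference has norm at most $\varepsilon_k$. This proves the first claim of the theorem. Each principal submatrix on a set $T$ of blocks inherits Assumption~\ref{as:cond}, and $\|\beta_T\|_G\le\|\beta\|_G$. Apply the first claim to each $T$ and average to get the second.

For the corollary, the minimum of the penalized training error is $n^{-1}\sum y_i^2-\|\beta\|_G^2\ge0$, so $\|\beta\|_G\le B$. By the theorem and the triangle inequality in $L^2$, some stack of order $k$ has risk at most $(\sqrt{R^*}+B\sqrt A\,\varepsilon_k)^2$. \citet{forster} prove that, for $J$ arbitrary features and $|y|\le B$, the expected risk of their predictor exceeds that of the best linear combination by at most $C_0B^2J/n'$. Here $J\le M^k$. \qed

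\subsection{Reduction to an Extrapolation Problem}

In this subsection and the next, fix $k<M$ and write $\Delta=\Delta(k,M,\kappa)$.

\begin{lemma}\label{lem:dual}
(a) $\Delta$ is the supremum of $|d_M|$ over profiles with $d_0=\dots=d_k=0$.

(b) There are real $c_1,\dots,c_k$ with $\|I-\sum_{j=1}^kc_j\bar\Pi_j\|\le\Delta$ for every design with $M$ blocks.

(c) Put $c_0=1-\sum_{j=1}^kc_j$ and $\Lambda f=f(1)-\sum_{j=0}^kc_jf(j/M)$. Then $|\Lambda h|\le\Delta$ for every curve $h$ of every design, with any number of blocks.
\end{lemma}

\begin{proof}
Let $\Delta_0$ be the supremum in (a). Given a profile, form the direct sum of the $M!$ relabelings of its design, with copies of $v$ and $v'$ scaled by $M!^{-1/2}$. In this design, $\langle v',\Pi_Sv\rangle=d_{|S|}$ for every $S$. If $d_0=\dots=d_k=0$, then $v'$ is orthogonal to every stack of order $k$, while $\langle v',v\rangle=d_M$. Thus $\Delta_0\le\Delta$.

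The set of profiles is symmetric, and direct sums show that it is convex. Its Minkowski functional $\|\cdot\|_*$ is a seminorm on its span. On the subspace $d_1=\dots=d_k=0$ we have $|d_M|\le\Delta_0\|d\|_*$, because $d_0$ is always zero. Extend $d\mapsto d_M$ from this subspace by the Hahn--Banach theorem. The extension has the form $d_M-\sum_{j=1}^kc_jd_j$, and it is bounded by $\Delta_0$ on profiles. Taking the supremum over $v$ and $v'$ gives $\|I-\sum c_j\bar\Pi_j\|\le\Delta_0$. Hence $\Delta\le\Delta_0$, and (a) and (b) follow.

For (c), let $h$ be a curve of a design with $N$ blocks. For each map $\chi:[N]\to[M]$, merge the blocks that have the same image. Merging preserves Assumption~\ref{as:cond}. Form the direct sum over all $M^N$ maps, with copies of $v$ and $v'$ scaled by $M^{-N/2}$. For uniformly random $\chi$, the set $\chi^{-1}(S)$ contains each index independently with probability $|S|/M$. In the new design, which has $M$ blocks, we therefore have
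\begin{equation}\label{eq:group}
\langle v',\Pi_Sv\rangle=h(|S|/M)\qquad\text{for all }S\subseteq[M].
\end{equation}
Now apply (b) and $h(0)=0$.
\end{proof}

\subsection{Randomly Rotated Designs}

The next lemma is the main step of the lower bounds. A rule that extrapolates all curves must also extrapolate every bounded holomorphic function on a slightly larger ellipse.

\begin{lemma}\label{lem:free}
If $\ell'>\ell$ and $f$ is holomorphic and bounded on $\cE_{\ell'}$, then
\[
|\Lambda f|\le\frac{10^5\,\Delta}{(1-q)^{1/2}(1-e^{\ell-\ell'})^7}\ \sup_{\cE_{\ell'}}|f| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a family of limiting curves.} Fix $0<\alpha<1$. Let $P$ be a uniformly random orthogonal projection of rank $\lfloor\alpha N\rfloor$ in $\mathbb R^N$, and take $G=I+(\kappa-1)P$ with $N$ scalar blocks. The function $N^{-1}\tr\{PH(t)\}=N^{-1}\sum_i\langle Pe_i,H(t)e_i\rangle$ is an average of curves. If $E_S$ is the coordinate projection on $S$ and $X=E_SPE_S$, then
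\[
\tr(P\Pi_S)=\kappa\tr\big[X\{I+(\kappa-1)X\}^{-1}\big].
\]

We use the following standard result \citep{wachter,vdn,collins}. If $S$ contains each index independently with probability $t\in(0,1)$, the expected spectral distribution of $X$ converges weakly to the free multiplicative convolution $\mu$ of the Bernoulli laws with means $t$ and $\alpha$. Its transform $m(s)=\int su/(1-su)\,\mu(du)$ satisfies $m(1+m)=s(t+m)(\alpha+m)$ for $s<1$.

It follows that $N^{-1}\E\tr\{PH(t)\}$ tends to $h_\alpha(t)=\kappa g/(\kappa-1)$, where $g=-m(1-\kappa)$ solves
\[
(\kappa-1)(t-g)(\alpha-g)-g(1-g)=0 .
\]
Counting ranks gives $0\le g\le\min(t,\alpha)$. The quadratic is convex, positive at $0$ and negative at $\min(t,\alpha)$, so $g$ is its smaller root. With $x=1-2t$, $y=1-2\alpha$ and $\sigma=\cosh\ell$, solving gives
\begin{equation}\label{eq:halpha}
h_\alpha(t)-\alpha t=\tfrac14\Big\{\sigma-xy-\sqrt{(\sigma-xy)^2-(1-x^2)(1-y^2)}\Big\}.
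\end{equation}
The limit and the formula also hold at $t=0$ and $t=1$. Since $\Lambda$ is a finite combination of evaluations on $[0,1]$, Lemma~\ref{lem:dual}(c) gives $|\Lambda h_\alpha|\le\Delta$. The function $t$ is a curve of the design $G=I$. So $\Lambda$ applied to \eqref{eq:halpha} has modulus at most $2\Delta$.

\emph{Step 2: extracting polynomials.} Let $g_n$ be the Gegenbauer polynomial of degree $n$ and index $3/2$, normalized by $g_n(1)=1$. We use the following classical facts \citep[Chapter 18]{nist}. The $g_n$ are bounded by one on $[-1,1]$. They are orthogonal for the weight $1-u^2$, with squared norms $8/\{(n+1)(n+2)(2n+3)\}$. Rodrigues' formula reads
\[
(1-u^2)g_n(u)=\frac{(-1)^n}{2^n(n+1)!}\frac{d^n}{du^n}(1-u^2)^{n+1}.
\]
Finally, the operator
\[
(\mathcal Tf)(x,y)=\frac2\pi\int_0^\pi f\Big(xy+\sqrt{(1-x^2)(1-y^2)}\cos\theta\Big)\sin^2\theta\,d\theta
\]
satisfies the product formula $\mathcal Tg_n=g_n(x)g_n(y)$. By orthogonality and density of polynomials, every continuous $f$ then satisfies
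\[
\int_{-1}^1(\mathcal Tf)(x,y)g_n(y)(1-y^2)\,dy=g_n(x)\int_{-1}^1f(u)g_n(u)(1-u^2)\,du .
\]

For $a>|b|$ we have $\frac2\pi\int_0^\pi b^2\sin^2\theta/(a-b\cos\theta)\,d\theta=2(a-\sqrt{a^2-b^2})$. So \eqref{eq:halpha} equals $\frac18(1-x^2)(1-y^2)\mathcal Tf_0$, where $f_0(u)=1/(\sigma-u)$. Put $p_n=(1-x^2)g_n(x)$, regarded as a function of $t$. Then
\begin{equation}\label{eq:extract}
\int_{-1}^1\{h_\alpha(t)-\alpha t\}\,g_n(y)\,dy=\tfrac18I_np_n,
\end{equation}
where Rodrigues' formula and $n$ integrations by parts give
\[
I_n=\int_{-1}^1\frac{(1-u^2)g_n(u)}{\sigma-u}\,du=\frac1{2^n(n+1)}\int_{-1}^1\Big(\frac{1-u^2}{\sigma-u}\Big)^{n+1}du .
\]

Since $2\sigma=q+1/q$, we have $(1-u^2)/(\sigma-u)=2q/\{1+(u-q)^2/(1-u^2)\}$. Let $\delta^2=(1-q)/\{2(n+1)\}$. On $[q-\delta,q]$ we have $1-u^2\ge(1-q)/2$, so the last integrand is at least $(2q)^{n+1}/e$ there. Hence
\[
I_n\ge\tfrac12\,q^{n+1}(1-q)^{1/2}(n+1)^{-3/2}.
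\]
Applying $\Lambda$ to \eqref{eq:extract} gives $I_n|\Lambda p_n|/8\le4\Delta$, and therefore
\[
|\Lambda p_n|\le64\,\Delta\,(n+1)^{3/2}q^{-n-1}(1-q)^{-1/2}.
\]

\emph{Step 3: general functions.} Let $T_N(x)$ be the Chebyshev polynomial of degree $N\ge1$. Let $L_N$ be $1$ for even $N$ and $x$ for odd $N$. Since $T_N-L_N$ vanishes at $x=\pm1$, it equals $\sum_{n\le N-2}b_np_n$. Orthogonality gives $|b_n|\le(n+1)(n+2)(2n+3)/2\le N^3$. Also $\Lambda1=0$ and $|\Lambda x|\le2\Delta$. Thus
\[
|\Lambda T_N|\le66\,\Delta\,N^6q^{-N}(1-q)^{-1/2}.
\]
If $|f|\le1$ on $\cE_{\ell'}$, its Chebyshev coefficients are at most $2e^{-N\ell'}$ in modulus \citep[Theorem 8.1]{trefethen13}. Sum over $N$, using $\sum_NN^6s^N\le720(1-s)^{-7}$ and $2\cdot66\cdot720<10^5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound is Theorem~\ref{thm:upper}. The last statement is Lemma~\ref{lem:dual}(b), and it is trivial if $k\ge M$. For the lower bound, let $\ell'>\ell$ and define
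\begin{equation}\label{eq:blaschke}
W=\prod_{j=0}^k\Phi_{\ell',s_j},\qquad s_j=2\arcsin\sqrt{j/M}.
\end{equation}
By Lemma~\ref{lem:map}, $|W|\le1$ on $\cE_{\ell'}$, and $W$ vanishes at $0,1/M,\dots,k/M$. So $\Lambda W=W(1)$. As $M\to\infty$, $W(1)$ tends to $r(\ell')^{k+1}$, where $r(\ell')$ is \eqref{eq:r} with $\ell'$ in place of $\ell$. Lemma~\ref{lem:free} gives
\[
\sup_M\Delta(k,M,\kappa)\ge10^{-5}(1-q)^{1/2}(1-e^{\ell-\ell'})^7\,r(\ell')^{k+1}.
\]
Take $\ell'=\ell+1/k$. Then $1-e^{\ell-\ell'}\ge1/(2k)$. The function $\log r(\cdot)$ is Lipschitz on $[\ell,\ell+1]$, so $r(\ell')^{k+1}/r^k$ is bounded below by a positive constant depending only on $\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

Recall that $\ell\sim2/\sqrt\kappa$. The inequalities below hold for all sufficiently large $\kappa$, and $c$ denotes positive constants that do not depend on $\kappa$.

\emph{Below the threshold.} Consider $m$ scalar blocks with $(G^{-1})_{ij}=q^{|i-j|}$. The symbol $(1-q^2)/|1-qe^{i\theta}|^2$ of this Toeplitz matrix takes values in $[\kappa^{-1/2},\kappa^{1/2}]$, so Assumption~\ref{as:cond} holds. The matrix $G$ is tridiagonal, so $(G_S^{-1})_{1m}=0$ unless $S=[m]$. The unit vectors $G^{-1/2}e_1$ and $G^{-1/2}e_m$ therefore give the curve $q^{m-1}t^m$. By Lemma~\ref{lem:dual}(c),
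\begin{equation}\label{eq:chain}
\Delta\ge q^{m-1}|\Lambda t^m| .
\end{equation}
Take $m=\lceil\kappa^{1/4}\rceil$, so that $q^{m-1}\to1$.

Let $s^*=2\arcsin\sqrt\tau$. The hypothesis says that $\gamma<\pi(\pi-s^*)/4$. Choose $a\in(s^*,\pi)$ and $\eta>0$ with $\gamma<\pi(a-s^*)/\{4(1+\eta)\}$. Put $\ell'=(1+\eta)\ell$, and let $W$ be as in \eqref{eq:blaschke}. Every $t\in\cE_{\ell'}$ equals $\sin^2(\zeta/2)$ for some $\zeta$ with $0\le\re\zeta\le\pi$ and $|\im\zeta|<\ell'$, and
\[
|t|=\sin^2(\re\zeta/2)+\sinh^2(\im\zeta/2).
\]
If $\re\zeta\le a$, then $|t|\le1-c$ and $|1-W|\le2$. If $\re\zeta\ge a$, then $|t|^m\le2$, and Lemma~\ref{lem:map} gives
\[
|1-W(t)|\le9(k+1)\exp\{-\pi(a-s_k)/(2\ell')\}\le e^{-c\sqrt\kappa}.
\]
Hence $W(1)\to1$, and $|t^m(1-W)|\le\exp(-c\kappa^{1/4})$ on $\cE_{\ell'}$. The factor in Lemma~\ref{lem:free} is $O(\kappa^4)$, because $\Delta\le1$. Thus
\[
\Lambda t^m=\Lambda(t^mW)+\Lambda\{t^m(1-W)\}=W(1)+o(1)\to1,
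\]
and \eqref{eq:chain} gives $\Delta\to1$.

\emph{Above the threshold.} If $\tau=0$, then \eqref{eq:asym} gives $k(1-r)\ge e^{c\sqrt\kappa}$. So $\Delta\le\varepsilon_k\le\exp\{O(\sqrt\kappa)-k(1-r)\}\to0$.

Let $\tau>0$. Choose $\tau_0\in(0,\tau)$ and $\eta\in(0,1)$ such that $a=2\arcsin\sqrt{\tau_0}$ satisfies $\gamma>\pi(\pi-a)/\{4(1-\eta)\}$. Put $\ell'=(1-\eta)\ell$. By Lemma~\ref{lem:dual}(a), it suffices to bound $d_M$ for a profile with $d_0=\dots=d_k=0$. The corresponding curve is
\[
h(t)=\sum_{j>k}d_j\binom Mjt^j(1-t)^{M-j},\qquad h(1)=d_M .
\]
Since $|d_j|\le1$, Hoeffding's inequality gives $|h|\le e^{-c_1M}$ on $[0,\tau_0]$, where $c_1=(\tau-\tau_0)^2$. Lemma~\ref{lem:H}(a) gives $|h|\le A_0$ on $\cE_{\ell'}$, with $1\le A_0=O(\sqrt\kappa)$.

On the strip $|\im\zeta|\le\ell'$, define
\[
u(\zeta)=-\frac1{\ell'}\int_{a-\ell'}^a\log\Big|\tanh\frac{\pi(\zeta-s)}{4\ell'}\Big|\,ds .
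\]
This function is continuous, and it is harmonic off the segment $[a-\ell',a]$. It vanishes on the boundary of the strip and at infinity. It is at most $\pi$, because $|\tanh w|\ge\tanh|\re w|$ and $\int_0^\infty-\log\tanh s\,ds=\pi^2/8$. The function
\[
\log\big\{|h(\sin^2(\zeta/2))|/A_0\big\}+c_1Mu(\zeta)/\pi
\]
is thus subharmonic on the open strip minus the segment, with upper limit at most zero at every boundary point and at infinity. By the maximum principle it is nonpositive at $\zeta=\pi$. Since $-\log\tanh s\ge2e^{-2s}$,
\[
Mu(\pi)\ge2k\exp\{-\pi(\pi-a+\ell')/(2\ell')\}\ge e^{c\sqrt\kappa}.
\]
Therefore $|d_M|\le A_0\exp(-c_1e^{c\sqrt\kappa}/\pi)\to0$, uniformly over such profiles. \qed

\subsection{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

Let $G_0$ be the block diagonal part of $G$. Then $D\preceq G_0\preceq\kappa D$, so $\sum_m\Pi_{\{m\}}=G^{1/2}G_0^{-1}G^{1/2}$ has spectrum in $[1/\kappa,\kappa]$. Giving each singleton the weight $2/(\kappa+1/\kappa)$ yields relative error at most $(\kappa^2-1)/(\kappa^2+1)$.

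For the converse, take $N$ scalar blocks, $u=N^{-1/2}(1,\dots,1)^T$ and $G_\pm=I+(\kappa^{\pm1}-1)uu^T$. The curves $h_\pm(t)=\langle u,H_\pm(t)u\rangle$ satisfy $h_\pm(1)=1$ and
\[
\lambda_\pm:=h_\pm'(0)=\frac{\kappa^{\pm1}}{1+(\kappa^{\pm1}-1)/N}.
\]
Let $p=\lambda_-/(\lambda_++\lambda_-)$. In the direct sum of the two designs, take $v=(\sqrt p\,u,\sqrt{1-p}\,u)$ and $v'=(-\sqrt p\,u,\sqrt{1-p}\,u)$. The curve $h=\langle v',Hv\rangle$ has $h(0)=h'(0)=0$ and $h(1)=1-2p$. The curve $h_0=\langle v,Hv\rangle$ has $h_0(0)=0$ and $h_0'(0)>0$. Hence $|h(t)|\le C_1t\,h_0(t)$ for small $t\ge0$ and some $C_1=C_1(N,\kappa)$.

Pass to $M$ blocks by the construction in \eqref{eq:group}. Let $f=\sum_{|S|\le k}w_S\Pi_Sv$ have nonnegative weights. We may assume $\|f-v\|\le1$, so $\sum w_Sh_0(|S|/M)=\langle v,f\rangle\le2$. For large $M$ it follows that
\[
|\langle v',f\rangle|\le\textstyle\sum w_S|h(|S|/M)|\le2C_1k/M,
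\]
and so $\|f-v\|\ge1-2p-2C_1k/M$. Let $M\to\infty$ and then $N\to\infty$. The bound tends to $(\kappa^2-1)/(\kappa^2+1)$.

Finally, take $G=I$ with $M$ scalar blocks and $v=M^{-1/2}(1,\dots,1)^T$. Every simplex stack $f$ of order $k$ has $\langle v,f\rangle\le k/M$, so $\|f-v\|\ge1-k/M$. \qed

\end{document}
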